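# Constraint level decomposition and untouched obstacles: sharp local multigrid rates and an optimal splitting on uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid methods with constraint level decomposition begin each cycle by sharing the gap between the iterate and the obstacle among the levels. We ask whether they are affected by an obstacle which the solution never touches. We consider one-obstacle variational inequalities, and quasi-variational inequalities whose operator has a sufficiently small Lipschitz constant, on uniform meshes of size $h$ of the unit cube in $\mathbb R^d$, $d\ge2$. For every strictly complementary problem whose gap has distinct positive nodal values, we find the order of the number of cycles needed to halve the error near the solution. It is $\mathcal H+\ln^2(R/h)$ for $d=2$ and $\mathcal H+(R/h)^{d-2}$ for $d\ge3$. Here $\mathcal H$ is a Hardy constant of the contact set, and $R$ is the largest distance from a non-contact node to the nearest node with a smaller gap. Thus a single local minimum of the gap, with no contact, can make the method as slow as the known global estimates allow. Damping the nonlinear interpolation by one scalar factor per level removes the second term. For variational inequalities, no splitting of the gap can remove the first. For $d\ge3$, the damping also improves the global contraction factor from $1-ch^{d-2}$ to $1-ch^{2(d-2)/d}$, which is the best order any splitting can guarantee.

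## 1. Introduction

A multigrid method for an obstacle problem has to keep its coarse corrections feasible without returning to the finest mesh. In the monotone methods of Mandel [10] and Kornhuber [8], each level inherits the room left by the finer ones. In the constraint decomposition method of Tai [13], the room is shared among the levels before the cycle starts, by a nonlinear interpolation which takes local minima. Tai proved a global convergence rate for this method. Badea studied level decompositions for non-quadratic functionals in [1]. In [2], he treated quasi-variational inequalities containing a Lipschitz operator $T$, with four variants according to the argument of $T$. Further developments are due to Chen, Nochetto and Zhang [5] and to Bueler and Farrell [4]. The two families of methods are compared by Gräser and Kornhuber in [7].

With $J$ levels and finest mesh size $h$, the estimates for constraint decomposition guarantee a fixed error reduction in $O(J^2)$ cycles if $d=2$, and in $O(h^{2-d})$ cycles if $d\ge3$. The same quantities restrict the number of levels in the convergence condition of [2]. Park [12] has recently obtained the sharp mesh dependence of the contraction factor of several multigrid methods, including a constraint decomposition method. We therefore do not claim that worst-case sharpness is new. That factor concerns one sweep and is maximized over all right-hand sides and iterates. A bound of this kind does not say which problems are slow, or whether they remain slow.

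For monotone multigrid, slow asymptotic convergence is associated with contact sets that the coarse meshes do not resolve (see Kornhuber and Yserentant [9]). Without contact, that method eventually becomes the unconstrained cycle. We ask whether constraint level decomposition also ignores an obstacle which the solution never touches.

It does not. On uniform meshes of a cube, for strictly complementary problems without ties in the gap and with $T$ small enough, all four variants in [2] need a number of cycles of order

$$\mathcal H+\Phi_d(R/h),\qquad \Phi_2(t)=(1+\ln t)^2,\qquad \Phi_d(t)=t^{d-2}\quad(d\ge3),\tag{1}$$

to halve the error near the solution. The Hardy constant $\mathcal H$ is bounded when there is no contact. The length $R$ depends only on the ordering of the nodal values of the gap, and not on their size. The reason for the second term is that the interpolation is exact at a local minimum of the gap. The fine levels receive no room there, so only the coarse levels can lower the iterate.

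A more accurate interpolation cannot cure this, but a less accurate one can. With suitable damping, (1) becomes $\mathcal H$. For $T=0$, this order is optimal for each such problem among all splittings. The global bound in three dimensions falls from $O(h^{-1})$ to $O(h^{-2/3})$ cycles.

Section 2 gives abstract upper and lower estimates. Section 3 proves (1) and the results on damping for multilevel Schwarz methods. Section 4 deals with multigrid methods for problems without contact when $d\ge3$. There we show that the slow convergence persists for all time on an open set of initial guesses, and that it can occur above the level of the discretization error.

## 2. Abstract convergence results

Let $V$ be a finite-dimensional Hilbert space with subspaces $V_{ji}\subset V_j\subset V$, where $j=1,\dots,J$ and $i=1,\dots,I_j\le I$. Let $K=K_1+\dots+K_J$, where $K$ and the sets $K_j\subset V_j$ are nonempty, closed and convex. We consider a differentiable functional $F$ on $V$ and an operator $T:K\to V'$ such that

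$$\begin{gathered}\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta\|v-w\|,\\ \|T(v)-T(w)\|_{V'}\le c_T\|v-w\|,\qquad c_T<\alpha .\end{gathered}\tag{2}$$

For a family $\mathbf v=(v_{ji})$ with $v_{ji}\in V_{ji}$, we write $[\mathbf v]^2=\sum\|v_{ji}\|^2$. As in [2], we assume

$$\Big\|\sum v_{ji}\Big\|\le C_1[\mathbf v],\tag{3}$$

$$|\langle F'(v+v_{ji})-F'(v),w_{kl}\rangle|\le\beta\beta_{jk}\|v_{ji}\|\,\|w_{kl}\|\tag{4}$$

for $v\in V$, $v_{ji}\in V_{ji}$ and $w_{kl}\in V_{kl}$, where $\beta_{jk}=\beta_{kj}$ and $\sum_k\beta_{jk}\le C_1$. In this section, $C$ depends only on $\alpha,\beta,I,C_1$. In all statements and proofs below, the constants hidden in $O(\cdot)$, and the size of neighbourhoods of the solution, may depend on the problem and on the spaces.

By [2, Proposition 1], the problem

$$u\in K:\quad\langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for any }v\in K\tag{5}$$

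has a unique solution. We put $\lambda=F'(u)+T(u)$ and measure the error by

$$E(v)=F(v)-F(u)+\langle T(u),v-u\rangle .$$

From (2),

$$\langle\lambda,v-u\rangle+\frac\alpha2\|v-u\|^2\le E(v)\le\langle\lambda,v-u\rangle+\frac\beta2\|v-u\|^2.\tag{6}$$

Hence the sets $\{E<\eta\}$ form a basis of neighbourhoods of $u$ in $K$.

A *splitting* is a rule which writes each element of $K$ as a sum of elements of $K_1,\dots,K_J$. Given a splitting, the method of [2] is the following.

**Algorithm 1.** Split $u^n=u_1^n+\dots+u_J^n$. For $j=J,\dots,1$ and $i=1,\dots,I_j$, let $y$ be the sum of $u^n$ and the corrections already computed, and put

$$K_{ji}=\Big\{v\in V_{ji}:\ u_j^n+\sum_{l<i}w_{jl}+v\in K_j\Big\}.$$

Find $w_{ji}\in K_{ji}$ such that

$$\langle F'(y+w_{ji})+T(\hat y),v-w_{ji}\rangle\ge0\quad\text{for any }v\in K_{ji}.\tag{7}$$

Finally, set $u^{n+1}=u^n+\sum w_{ji}$.

In the four variants, $\hat y$ is $y+w_{ji}$, or $y$, or the approximation at the start of level $j$, or $u^n$. Our results apply to each of them. We write $e^n=u^n-u$ and $W_n=[\mathbf w]$. A family $\mathbf v$ is *admissible at* $u^n$ if $v_{ji}\in K_{ji}$ for all $j,i$.

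The *halving number* $n_*$ is the least $n\ge1$ such that $E(u^n)\le E(u^0)/2$ for all $u^0$ in some neighbourhood of $u$ in $K$. It is infinite if there is no such $n$.

**Assumption 1.** There are $S\ge1$ and $\eta\in(0,\infty]$ such that, at every $w\in K$ with $E(w)<\eta$, some admissible family satisfies $\sum v_{ji}=u-w$ and $[\mathbf v]^2\le S^2E(w)$.

The first theorem localizes the convergence argument of [13, 2]. The second will give the lower bounds.

**Theorem 2.1.** *There is $\varepsilon_0>0$, depending only on $\alpha,\beta,I,C_1$, with the following property. If Assumption 1 holds and*

$$c_TJ^{1/2}S\le\varepsilon_0,\tag{8}$$

*then, whenever $E(u^n)<\eta$,*

$$E(u^{n+1})\le\Big(1-\frac1{CS^2}\Big)E(u^n),\tag{9}$$

$$W_n^2\le C\big(E(u^n)-E(u^{n+1})\big).\tag{10}$$

*In particular, $n_*\le CS^2$. If $T=0$, then (10) holds for every splitting, without Assumption 1.*

**Theorem 2.2.** *Suppose that (10) holds near $u$. Let $U\subset V$ be a subspace such that $u+v\in K$ for all small $v\in U$, and such that $\operatorname{dist}(w-u,U)=O(E(w))$ for $w\in K$. Let $p$ be a seminorm or a linear functional for which*

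$$p(e^n)-p(e^{n+1})\le W_n+O(E(u^n))\tag{11}$$

*whenever $u^n$ is near $u$. Then $n_*\ge\Lambda^2/C$, where $\Lambda=\max\{p(z):z\in U,\ \|z\|\le1\}$.*

*Proof of Theorem 2.1. Step 1.* Number the corrections $w_1,\dots,w_N$ in the order of their computation, so that $N\le IJ$. Put $y_k=u^n+w_1+\dots+w_k$, and abbreviate $E=E(u^n)$, $E^+=E(u^{n+1})$, $W=W_n$. Each argument $\hat y_k$ is one of $y_0,\dots,y_k$. Therefore (2), (3) and (6) give

$$G:=\Big(\sum_k\|T(\hat y_k)-T(u)\|_{V'}^2\Big)^{1/2}\le Cc_TJ^{1/2}(E^{1/2}+W).\tag{12}$$

Taking $v=0$ in (7) and using strong convexity, we get

$$E(y_{k-1})-E(y_k)\ge\frac\alpha2\|w_k\|^2+\langle T(\hat y_k)-T(u),w_k\rangle .$$

Summation gives $E-E^+\ge\frac\alpha2W^2-GW$, which proves (10) when $T=0$. In general, for small $\varepsilon_0$, it gives

$$W^2\le C(E-E^+)+C\varepsilon_0^2S^{-2}E.\tag{13}$$

*Step 2.* Let $\mathbf v$ be admissible, with $\sum v_k=u-u^n+\xi$. The remainder $\xi$ will be needed in Section 4. By convexity,

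$$E^+\le\langle F'(y_N)+T(u),y_N-u\rangle,\qquad y_N-u=\sum_k(w_k-v_k)+\xi .$$

By (7), $\langle F'(y_k)+T(\hat y_k),w_k-v_k\rangle\le0$. We subtract these terms, write $F'(y_N)-F'(y_k)$ as a telescoping sum, and use (4). This yields

$$E^+\le(CW+G)(W+[\mathbf v])+\langle F'(u^{n+1})+T(u),\xi\rangle.\tag{14}$$

*Step 3.* For the family in Assumption 1 we have $\xi=0$. From (8), (12) and (14),

$$E^+\le CS^2W^2+\Big(\frac14+C\varepsilon_0\Big)E .$$

Inserting (13) and taking $\varepsilon_0$ small, we obtain $E^+\le CS^2(E-E^+)+E/2$. Hence $E\le CS^2(E-E^+)$. This is (9), and (10) then follows from (13). ∎

*Proof of Theorem 2.2.* We may suppose that $\Lambda>0$ and $n_*<\infty$. Let $z\in U$ be a unit vector with $p(z)=\Lambda$, and take $u^0=u+tz$ with $t>0$ small. Since $u\pm tz\in K$, we have $\langle\lambda,z\rangle=0$, and so $E(u^0)\le\beta t^2/2$.

For $n=n_*\lceil\log_2(4\beta/\alpha)\rceil$, repeated halving and (6) give $\|e^n\|\le t/2$. Thus $p(e^n)\le\Lambda t/2+O(t^2)$. Summing (11) and using (10), we find

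$$\frac{\Lambda t}2\le\sum_{l<n}W_l+O(t^2)\le Cn^{1/2}t+O(t^2).$$

We divide by $t$ and let $t\to0$. ∎

## 3. Multilevel Schwarz methods

Let $\Omega=(0,1)^d$ with $d\ge2$, and put $h_j=2^{-j}$ and $h=h_J$. Let $\mathcal T_j$ be the Kuhn triangulation of the grid of step $h_j$, and $\mathcal N_j$ its set of nodes in $\overline\Omega$. The space $V_j\subset H_0^1(\Omega)$ consists of the piecewise linear functions on $\mathcal T_j$, and $V=V_J$. We write $\|\cdot\|_0$ for the $L^2$ norm and $\|v\|=\|\nabla v\|_0$.

All distances in $\mathbb R^d$ are measured in the norm

$$|y|=\max_{0\le i\le d}y_i-\min_{0\le i\le d}y_i,\qquad y_0:=0 .$$

The nodal basis functions are then $\phi_{j,x}(y)=(1-|y-x|/h_j)_+$. Each node of $\mathcal N_j$ is either a node of $\mathcal T_{j-1}$ or the midpoint of one of its edges. We call that node, or the ends of that edge, its *parents*. They lie within distance $h_j$ of it.

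We suppose that each $V_{ji}$ is spanned by nodal basis functions of $V_j$, that $\sum_iV_{ji}=V_j$, and that $\|v\|_0\le Ch_j\|v\|$ on $V_{ji}$. This covers overlapping subdomains whose connected components have diameter at most $Ch_j$.

We use two classical estimates [11, 14]. For $z_j\in V_j$ and $v\in V$,

$$\Big\|\sum_jz_j\Big\|^2\le C\sum_jh_j^{-2}\|z_j\|_0^2,\qquad\sum_{j=0}^Jh_j^{-2}\|v-Q_jv\|_0^2\le C\|v\|^2,\tag{15}$$

where $Q_j$ is the $L^2$ projection onto $V_j$ and $Q_0=0$. We call $\sum h_j^{-2}\|z_j\|_0^2$ the *cost* of $(z_j)$.

The first estimate gives (3). We assume that (2) and (4) hold with $\alpha,\beta,I,C_1$ independent of $J$. For the Dirichlet integral, (4) holds with $\beta_{jk}=C2^{-|j-k|/2}$, see [14]. From now on, $C$ may also depend on $d$ and on the constant in the condition on $V_{ji}$. It does not depend on $J$, the obstacle or the solution.

We take

$$K=\{v\in V:v\ge\varphi\},\qquad K_j=\{v\in V_j:v\ge\varphi_j\},\qquad\varphi=\sum_j\varphi_j,\quad\varphi_j\in V_j .$$

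A splitting of $w\in K$ is the same as a decomposition of its *gap* $g=w-\varphi$ into nonnegative functions $\rho_j(g)\in V_j$. For $w=u^n$, the level corrections $w_j=\sum_iw_{ji}$ satisfy

$$w_j\ge-\rho_j(g),\qquad\sum_jh_j^{-2}\|w_j\|_0^2\le CW_n^2.\tag{16}$$

Conversely, suppose that $z_j\in V_j$ and $z_j\ge-\rho_j(g)$. Assign each interior node of level $j$ to the first $V_{ji}$ containing its basis function, and let $v_{ji}$ be the corresponding part of the nodal expansion of $z_j$. The earlier corrections of level $j$ vanish at the nodes assigned to $V_{ji}$, so $\mathbf v$ is admissible. Moreover, $[\mathbf v]^2$ is at most $C$ times the cost. To verify Assumption 1, it therefore suffices to bound the cost of some $(z_j)$ with

$$\sum_jz_j=u-w,\qquad z_j\ge-\rho_j(g).\tag{17}$$

For $0\le v\in V_{j+1}$, let $I_{h_j}v\in V_j$ have at each node $x$ the minimum of $v$ over the support of $\phi_{j,x}$. Then $0\le I_{h_j}v\le v$. The splitting of [2], which we call *standard*, is

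$$g^J=g,\qquad g^j=I_{h_j}g^{j+1}\quad(1\le j<J),\qquad g^0=0,\qquad\rho_j(g)=g^j-g^{j-1}.\tag{18}$$

The *damped* splitting is obtained by replacing $I_{h_j}$ with

$$\frac{I_{h_j}}{1+h_j^2/h_*^2},\qquad h_*=h^{(d-2)/d}.$$

In terms of the undamped functions $g^j$, it reads

$$\rho_j(g)=P_jg^j-P_{j-1}g^{j-1},\qquad P_j=\prod_{k=j}^{J-1}\Big(1+\frac{h_k^2}{h_*^2}\Big)^{-1}\quad(j\ge1),\qquad P_0=0.\tag{19}$$

We now define the quantities in (1). Let $\psi=u-\varphi$, and let $\Gamma=\{x\in\mathcal N_J:\psi(x)=0\}$. This set contains the boundary nodes. If it contains no others, we say that there is *no contact*. The problem is *strictly complementary* if $\langle\lambda,\phi_{J,x}\rangle>0$ at every interior node of $\Gamma$. We put

$$\delta=h+\operatorname{dist}(\cdot,\Gamma),\qquad U=\{v\in V:v|_\Gamma=0\},\qquad\mathcal H=1+\max_{v\in U,\ \|v\|\le1}\|v/\delta\|_0^2 .$$

If there is no contact, Hardy's inequality gives $\mathcal H\le C$.

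For $x\in\mathcal N_J\setminus\Gamma$, let $r(x)$ be the distance to the nearest other node $y$ with $\psi(y)\le\psi(x)$. Let $\bar r(x)$ be the distance to the nearest node with $\psi(y)<\psi(x)$. Their maxima are denoted by $R$ and $\bar R$, and both are taken to be $h$ if $\Gamma=\mathcal N_J$. We have $h\le R\le\bar R\le1/2$. If the positive nodal values of $\psi$ are distinct, then $R=\bar R$. Finally, we write

$$M=\mathcal H+\Phi_d(R/h),\qquad\bar M=\mathcal H+\Phi_d(\bar R/h).$$

In the following theorems, $\varepsilon>0$ is a sufficiently small constant with the same dependence as $C$.

**Theorem 3.1.** *Let problem (5) be strictly complementary.*

*(a) For the standard splitting, if $c_T^2J\bar M\le\varepsilon$, then (9) and (10) hold near $u$ with $S^2=\bar M$, and*

$$M/C\le n_*\le C\bar M .$$

*(b) For the damped splitting, if $c_T^2J\mathcal H\le\varepsilon$, then (9) and (10) hold near $u$ with $S^2=\mathcal H$, and*

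$$\mathcal H/C\le n_*\le C\mathcal H .$$

*(c) Let $T=0$. Every splitting has $n_*\ge\mathcal H/C$. Every splitting such that $\rho_1(g)+\dots+\rho_j(g)\ge g^j$ for all $j$ and $g$ has $n_*\ge M/C$.*

**Theorem 3.2.** *Let $\Psi=J^2$ for $d=2$ and $\Psi=h^{-2(d-2)/d}$ for $d\ge3$. If $c_T^2J\Psi\le\varepsilon$, then the damped splitting gives*

$$E(u^n)\le\Big(1-\frac1{C\Psi}\Big)^nE(u^0)$$

*for every obstacle and every $u^0\in K$, without any complementarity assumption. Conversely, for every $J$ there is a problem with $T=0$ for which all splittings have $n_*\ge\Psi/C$.*

**Remark 1.** The last statement of Theorem 3.1 covers Tai's direct interpolation and the restrictions which take minima over open supports [7, 4], when they are used in Algorithm 1. It does not cover methods which enlarge the level sets during the cycle, such as monotone multigrid or the upward sweep of [4].

The proofs use two lemmas. Estimate (21) is essentially that of [13, 1], and the construction in Lemma 3.4(a) follows the idea of [9]. We put $\kappa_j=1+J-j$ for $d=2$ and $\kappa_j=(h_j/h)^{d-2}$ for $d\ge3$.

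**Lemma 3.3.** *For nonnegative $g,\tilde g\in V$ and $1\le j\le J$,*

$$g^j(x)=\min\{g(y):y\in\mathcal N_J,\ |y-x|\le2(h_j-h)\},\qquad x\in\mathcal N_j,\tag{20}$$

$$\|\tilde g^j-g^j-(\tilde g-g)\|_0^2\le Ch_j^2\kappa_j\|\tilde g-g\|^2.\tag{21}$$

*Proof.* Formula (20) is immediate for $j=J$ and $j=J-1$. For $j<J-1$ we argue by downward induction. In view of the triangle inequality, it suffices to find, for each $y$ in (20), a node $x'\in\mathcal N_{j+1}$ with

$$|x'-x|\le h_j,\qquad|y-x'|\le2(h_{j+1}-h).$$

Put $s=(y-x)/h_{j+1}$ and $s_0=0$, and define

$$m=\min_{0\le i\le d}s_i,\qquad t_i=\min(2,\lfloor s_i-m\rfloor),\qquad x_i'=x_i+h_{j+1}(t_i-t_0).$$

Then $0\le t_i\le2$. Since $h\le h_{j+1}/2$, we also have $0\le s_i-m-t_i\le2-2h/h_{j+1}$. These give the two distance bounds. The integer $t_i-t_0$ lies in $[0,\lceil s_i\rceil]$ if $s_i\ge0$ and in $[\lfloor s_i\rfloor,0]$ otherwise. Hence $x'\in\overline\Omega$.

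For (21), let $v=\tilde g-g$ and $\tau\in\mathcal T_j$. By (20), the values of both $v$ and $\tilde g^j-g^j$ on $\tau$ lie between the extreme values of $v$ on a box $B\supset\tau$ made of boundedly many cubes of level $j$. The discrete Sobolev inequality states that

$$(\operatorname{osc}_Bv)^2\le Ch_j^{2-d}\kappa_j\|\nabla v\|_{L^2(B)}^2 .$$

For $d=2$ see [3]; for $d\ge3$ it follows from the Sobolev and inverse inequalities. Integrating over $\tau$ and summing gives (21). ∎

In the next lemma, $\Gamma$ may be any subset of $\mathcal N_J$ containing the boundary nodes. We call $x\in\mathcal N_j$ a *close* node of level $j$ if $\operatorname{dist}(x,\Gamma)\le2h_j$.

**Lemma 3.4.** *(a) Every $v\in V_k$ has a decomposition $v=\sum_{j\le k}z_j$, $z_j\in V_j$, of cost at most*

$$C\big(\|v\|^2+\|v/(\delta+h_k)\|_0^2\big),$$

*such that $z_j=0$ at the close nodes of each level $j<k$, and $z_k=v$ at those of level $k$.*

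*(b) If the functions $z_j\in V_j$ vanish on $\Gamma$, then $\|\sum_jz_j/\delta\|_0^2$ is at most $C$ times their cost.*

*Proof.* (a) For $1\le j<k$, let $q_j$ be $Q_jv$ with its values at the close nodes replaced by zero. Put $q_0=0$, $q_k=v$ and $z_j=q_j-q_{j-1}$. The parents of a close node are close, which gives the stated nodal values. Also,

$$\|v-q_j\|_0\le C\|v-Q_jv\|_0+C\|v\|_{L^2(\{\delta\le4h_j\})}.$$

The cost estimate follows from (15) and from $\sum_{j<k}h_j^{-2}\mathbf 1_{\{\delta\le4h_j\}}\le C(\delta+h_k)^{-2}$.

(b) The sets $A_k=\{h_k\le\delta<2h_k\}$, for integers $k\le J$, partition $\Omega$. By Young's inequality for convolutions, it suffices to show that

$$h_k^{-1}\|z_j\|_{L^2(A_k)}\le C2^{-|j-k|/2}h_j^{-1}\|z_j\|_0 .$$

This is clear for $k\le j$. Let $k>j$, and let $\tau\in\mathcal T_j$ be a simplex on which $z_j$ is not identically zero. Each $y\in A_k\cap\tau$ lies within $2h_k$ of a point of $\Gamma$. Hence $|z_j(y)|\le Ch_kG_\tau$, where $G_\tau$ is the largest value of $|\nabla z_j|$ within distance $h_j$ of $\tau$.

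That point of $\Gamma$ lies either outside $\tau$ or in the zero set of $z_j|_\tau$, which is contained in a hyperplane. Therefore

$$\operatorname{meas}(A_k\cap\tau)\le C2^{j-k}\operatorname{meas}\tau .$$

Summing over $\tau$ and using the inverse inequality completes the proof. ∎

*Proof of Theorem 3.1. Step 1.* We first remove the error on $\Gamma$. For $w\in K$ with gap $g$, let $\bar e\in U$ agree with $w-u$ at the nodes outside $\Gamma$. Put $\bar g=\psi+\bar e$, which is nonnegative. Strict complementarity and (6) give

$$g-\bar g=(w-u)-\bar e=O(E(w)).\tag{22}$$

In particular, $U$ satisfies the hypotheses of Theorem 2.2.

Suppose that, for $w$ near $u$, we can find $z_j\ge-\rho_j(\bar g)$ with sum $-\bar e$ and cost at most $S^2\|\bar e\|^2$. The functions $z_j+\rho_j(\bar g)-\rho_j(g)$ then satisfy (17). Both splittings are Lipschitz maps, so the cost of these functions is at most $CS^2E(w)+O(E(w)^2)$. Thus Theorem 2.1 applies near $u$.

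Such $z_j$ tend to zero as $w\to u$. Consequently, the constraint $z_j\ge-\rho_j(\bar g)$ has to be checked only at nodes where $\rho_j(\psi)=0$.

*Step 2.* We prove the upper bound in (b). Apply Lemma 3.4(a) with $k=J$ and $v=-\bar e$. The cost is at most $C\mathcal H\|\bar e\|^2$.

By (19), $\rho_j(\psi)\ge(P_j-P_{j-1})\psi^j$, and $P_j>P_{j-1}$. So $\rho_j(\psi)(x)=0$ implies $\psi^j(x)=0$. By (20), such a node is close, and it belongs to $\Gamma$ if $j=J$. In either case $z_j(x)=0$, as required.

*Step 3.* We prove the upper bound in (a). Let $x\in\mathcal N_j$, and let $y$ attain the minimum in (20) for $\psi$. We claim that

$$y\notin\Gamma\ \text{ and }\ \bar r(y)\le h_j\quad\Longrightarrow\quad\rho_j(\psi)(x)>0.\tag{23}$$

This is clear for $j=1$. For $j\ge2$, take a node $y'$ with $\psi(y')<\psi(y)$ and $|y'-y|\le h_j$. Every parent $x'$ of $x$ satisfies

$$|y'-x'|\le h_j+2(h_j-h)+h_j=2(h_{j-1}-h).$$

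Hence $\psi^{j-1}(x')<\psi^j(x)$, which proves (23).

Let $k\le J$ be the largest index with $h_k\ge\bar R$. For $j\ge k$, put $a_j=\psi^j-\bar g^j+\bar e$. On the levels $j>k$ we take

$$z_j=\rho_j(\psi)-\rho_j(\bar g)=a_j-a_{j-1}.$$

These functions satisfy the constraint. By (21), their cost is at most

$$C\sum_{j\ge k}\kappa_j\|\bar e\|^2\le C\Phi_d(\bar R/h)\|\bar e\|^2 .$$

It remains to decompose

$$v=-\bar e-\sum_{j>k}z_j=\psi^k-\bar g^k=a_k-\bar e\in V_k .$$

By (15) and (21),

$$\|v\|^2\le C\Phi_d(\bar R/h)\|\bar e\|^2,\qquad\|v/(\delta+h_k)\|_0^2\le C(\kappa_k+\mathcal H)\|\bar e\|^2 .$$

Lemma 3.4(a) therefore gives $z_1,\dots,z_k$ of cost at most $C\bar M\|\bar e\|^2$.

If $j\le k$ and $\rho_j(\psi)(x)=0$, then (23) shows that the ball in (20) meets $\Gamma$. Thus $x$ is close and $\psi^j(x)=\bar g^j(x)=0$. It follows that $z_j(x)=0$, also when $j=k$.

*Step 4.* We turn to the lower bounds. Inequality (10) is now available in all three parts of the theorem. For any splitting and any $x\in\Gamma$, (16) gives $w_j(x)\ge-e^n(x)$, while

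$$\sum_jw_j(x)=e^{n+1}(x)-e^n(x).$$

By (22) and (10), each $w_j$ is $O(E(u^n))$ on $\Gamma$. Since $V_j$ is finite-dimensional, $w_j$ is within $O(E(u^n))$ of a function of $V_j$ which vanishes on $\Gamma$. Lemma 3.4(b) and (16) give

$$\|(e^{n+1}-e^n)/\delta\|_0\le CW_n+O(E(u^n)).$$

We apply Theorem 2.2 with $p(v)=\|v/\delta\|_0/C$. Together with $n_*\ge1$, it yields $n_*\ge\mathcal H/C$.

*Step 5.* It remains to prove $n_*\ge\Phi_d(R/h)/C$ for splittings whose partial sums dominate the functions $g^j$. We may assume $R>3h$. Choose $x_0$ with $r(x_0)=R$, and let $k$ be the smallest index with $3h_k<R$. Then $h_k\ge R/6$.

For $u^n$ near $u$, the node $x_0$ minimizes the gap $g$ among the nodes at distance less than $R$ from it. Applying (20) at the vertices of a simplex of $\mathcal T_k$ containing $x_0$, we get $g^k(x_0)\ge g(x_0)$. The levels $j\le k$ thus receive the whole gap at $x_0$, and

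$$w_j(x_0)\ge0\qquad\text{for all }j>k.\tag{24}$$

Let $d\ge3$. By (24), the inverse inequality and (16),

$$e^n(x_0)-e^{n+1}(x_0)\le C\sum_{j\le k}h_j^{-d/2}\|w_j\|_0\le C\,r(x_0)^{1-d/2}W_n.\tag{25}$$

So (11) holds with $p(v)=R^{d/2-1}v(x_0)/C$. Testing with $\phi_{J,x_0}\in U$, whose norm is of order $h^{d/2-1}$, gives $\Lambda^2\ge(R/h)^{d-2}/C$.

Let $d=2$. Put $L=J-k+1$ and $B_m=\{y:|y-x_0|\le h_m\}$, and define

$$\ell(v)=\sum_{m=k}^J\big(v(x_0)-\operatorname{mean}_{B_m}v\big).$$

For $k\le m\le J$ we have

$$\operatorname{mean}_{B_m}w_j-w_j(x_0)\le C2^{-|j-m|}h_j^{-1}\|w_j\|_0 .$$

For $j\le m$, this follows from $\|\nabla w_j\|_\infty\le Ch_j^{-2}\|w_j\|_0$. For $j>m$, it follows from (24) and the Cauchy–Schwarz inequality. Summation gives $\ell(e^n)-\ell(e^{n+1})\le CL^{1/2}W_n$, so (11) holds with $p=\ell/(CL^{1/2})$.

The function

$$\zeta(y)=\sum_{i=k}^J(1-|y-x_0|/h_i)_+$$

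belongs to $U$ and is supported in $B_k$. Its gradient is bounded by $C/(h+|y-x_0|)$, so $\|\zeta\|^2\le CL$. Every term of $\zeta$ contributes a nonnegative amount to $\zeta(x_0)-\operatorname{mean}_{B_m}\zeta$, and each term with $i\ge m$ contributes at least $2/3$. Thus $\ell(\zeta)\ge L^2/3$ and $\Lambda\ge L/C$. Since $L^2$ has the order of $\Phi_2(R/h)$, the proof is complete. ∎

*Proof of Theorem 3.2. Step 1.* For $w\in K$ with gap $g$, the functions $z_j=\rho_j(\psi)-\rho_j(g)$ satisfy (17). With $v=u-w$ and $a_j=\psi^j-g^j-v$, we have

$$z_j=P_ja_j-P_{j-1}a_{j-1}+(P_j-P_{j-1})v .$$

By (21) and the Poincaré inequality, their cost is at most

$$C\Big(\sum_jP_j^2\kappa_j+\sum_jh_j^{-2}(P_j-P_{j-1})^2\Big)\|v\|^2 .$$

Since $P_j-P_{j-1}\le\min(1,4h_j^2/h_*^2)$, the second sum is at most $Ch_*^{-2}$. For $d=2$, we have $h_*=1$ and the first sum is at most $J^2$.

For $d\ge3$, the identity $h_*^d=h^{d-2}$ gives

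$$\kappa_j=h_*^{-2}(h_j/h_*)^{d-2}.$$

If $h_j\ge2^dh_*$, the product defining $P_j$ has at least $d$ factors, and its first $d$ factors give $P_j\le C(h_*/h_j)^{2d}$. On the other levels we use $P_j\le1$. Both parts of the first sum are geometric and bounded by $Ch_*^{-2}$.

Assumption 1 therefore holds with $\eta=\infty$ and $S^2=C\Psi$, and Theorem 2.1 gives the global estimate.

*Step 2.* Let $T=0$ and $F(v)=\frac12\|v\|^2-\langle f,v\rangle$. Any set $\Gamma$ of nodes containing the boundary nodes arises from a strictly complementary problem. Indeed, we choose $u\in K$ with that contact set, and then choose $f$ so that $\langle\lambda,v\rangle=\sum_{x\in\Gamma}v(x)$. By Theorem 3.1(c), it suffices to find $\Gamma$ with $\mathcal H\ge\Psi/C$ for large $J$. Let $x_0$ be the centre of $\Omega$.

For $d=2$, let $x_0$ be the only interior node of $\Gamma$. Take $v(y)=\theta(|y-x_0|)$, where $\theta$ vanishes outside $[h,1/2]$ and linearly interpolates the values $\theta(h_m)=\min(m-1,J-m)$. Then $v\in U$, $\|v\|^2\le CJ$ and $\|v/\delta\|_0^2\ge J^3/C$.

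For $d\ge3$, we use the critical spacing of Cioranescu and Murat [6]. Let $\Gamma$ consist of the boundary nodes and $\mathcal N_k$, where $h_*\le h_k<2h_*$. The function

$$v=\phi_{1,x_0}-\sum_{x\in\mathcal N_k}\phi_{1,x_0}(x)\,\phi_{J,x}$$

belongs to $U$ and satisfies $\|v\|^2\le C(1+h^{d-2}h_*^{-d})\le C$. Since $h/h_*\to0$, we also have $\|v\|_0\ge1/C$ for large $J$. As $\delta\le Ch_*$, it follows that $\mathcal H\ge h_*^{-2}/C$. ∎

## 4. Multigrid methods

Multigrid V-cycles are obtained by grouping the nodes of each level into $2^d$ colours, according to the parities of their grid coordinates. Each $V_{ji}$ is spanned by the basis functions of one colour. These have non-overlapping supports, so Section 3 applies. For the Dirichlet integral with $T=0$, the smoother is the projected Gauss–Seidel method.

A large halving number could still be caused by a long transient. The next theorem shows that, for finitely many separated minima of the gap, the convergence remains slow for all time. Its constants may also depend on the number $L$ in its statement.

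**Theorem 4.1.** *Let $d\ge3$, and consider the standard splitting for a problem with no contact and $c_T^2Jh^{2-d}\le\varepsilon$. Suppose that there is a nonempty set $X$ of at most $L$ interior nodes such that $r\ge1/L$ on $X$ and $\bar r\le Lh$ at all other interior nodes. Put $m(v)=\max_Xv$. There is a constant $C_0$ such that, for $h$ small enough and all $u^0$ near $u$ with $m(e^0)>C_0\|e^0\|$,*

$$m(e^n)\ge\tfrac12\exp(-Cnh^{d-2})\big(m(e^0)-C_0\|e^0\|\big)\qquad\text{for all }n\ge0.\tag{26}$$

*Proof of Theorem 4.1. Step 1.* Write $\sigma=h^{(d-2)/2}$, $m_n=m(e^n)$ and $b_n=E(u^n)^{1/2}$. Since $\lambda=0$, the number $b_n$ is comparable with $\|e^n\|$. We show that, near $u$ and with a constant $A\ge1$,

$$W_n^2\le A(b_n^2-b_{n+1}^2),\qquad m_{n+1}\ge m_n-AW_n,\qquad b_n\le A\big(W_n+\sigma(m_n)_+\big).\tag{27}$$

The first inequality is (10), which holds because $\bar M\le Ch^{2-d}$. The second follows from (25), whose proof applies at every node of $X$.

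For the third, repeat Step 3 of the proof of Theorem 3.1, now with $k$ the largest index such that $h_k\ge Lh$. Here $\bar e=e^n$ and $\bar g=g$. Since $J-k\le C$, both the cost of the levels $j>k$ and the squared norm of $v=\psi^k-g^k$ are at most $C\|e^n\|^2$.

Decompose $v$ by Lemma 3.4(a), with $\Gamma\cup X$ in place of $\Gamma$. Hardy's inequalities for the boundary, and for a point in dimension $d\ge3$, bound the cost by $C\|v\|^2$.

Suppose that $j\le k$ and $\rho_j(\psi)(x)=0$. By (23), the minimum in (20) is attained at some $y\in\Gamma\cup X$, so $x$ is close. Thus $z_j(x)=0$ if $j<k$. If $j=k$, then

$$z_k(x)=\psi^k(x)-g^k(x)\ge\psi(y)-g(y)=-e^n(y).$$

The right-hand side is zero for $y\in\Gamma$ and at least $-(m_n)_+$ for $y\in X$. We therefore add to $z_k$ the function $\xi=(m_n)_+\sum\phi_{k,x}$, where the sum is over the boundedly many nodes $x$ of the second kind. It satisfies

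$$\|\xi\|+h_k^{-1}\|\xi\|_0\le C\sigma(m_n)_+\le C\|e^n\| ,$$

the last step by the discrete Sobolev inequality.

We have obtained an admissible family with sum $-e^n+\xi$ and $[\mathbf v]\le C\|e^n\|$. We now use (12), (14) and $\|F'(u^{n+1})+T(u)\|_{V'}\le\beta\|e^{n+1}\|$. By (10), $W_n$ and $\|e^{n+1}\|$ are at most $C\|e^n\|$. Hence

$$\|e^n\|^2\le C\big(E(u^{n+1})+W_n^2\big)\le C\|e^n\|\big(W_n+\sigma\|e^n\|+\sigma(m_n)_+\big).$$

For small $h$, this proves the third inequality in (27).

*Step 2.* Put $D_n=m_n-4A^3b_n$, and call step $n$ *fast* if $b_n\le2AW_n$. In a fast step, (27) gives $b_n-b_{n+1}\ge W_n/(4A^2)$, and so $D_{n+1}\ge D_n$. In every step, $D_{n+1}\ge D_n-AW_n$.

Suppose that $D_0>0$. If all steps are fast, then $D_n\ge D_0$ for all $n$. Otherwise, let $s$ be the first step which is not fast. Then $D_s\ge D_0$, and (27) gives $b_s\le2A\sigma m_s$. For small $h$, it follows that $D_s\ge m_s/2$ and $b_s\le4A\sigma D_s$. Thus, for $n\ge s$,

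$$D_n\ge D_s-A\sum_{l=s}^{n-1}W_l\ge D_s-A^{3/2}n^{1/2}b_s\ge D_s\big(1-4A^{5/2}\sigma n^{1/2}\big).$$

In both cases, $D_n\ge D_0/2$ for $n\le\nu:=\lfloor(64A^5\sigma^2)^{-1}\rfloor$. Restarting the argument at $\nu,2\nu,\dots$, we obtain $m_n\ge D_n\ge2^{-1-n/\nu}D_0$. This implies (26). ∎

We now give an example with smooth data. The function

$$\gamma(t)=\sin\pi t+\tfrac13\sin3\pi t$$

increases strictly on $[0,1/4]$, decreases strictly on $[1/4,1/2]$, and is symmetric about $1/2$. Also, $\gamma(1/2)=2/3$ and $\gamma''(1/2)>0$. Let $\psi\in V$ interpolate $\prod_i\gamma(y_i)$, and consider

$$F(v)=\tfrac12\|v\|^2,\qquad T=0,\qquad\varphi=-\psi.\tag{28}$$

The solution is $u=0$, and there is no contact. We denote the centre of the cube by $x_0$.

**Corollary 1.** *Consider (28) with $d\ge3$ and $h$ small enough.*

*(a) With the standard splitting, every sufficiently small $u^0$ with $u^0(x_0)>C_0\|u^0\|$ gives*

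$$1-Ch^{d-2}\le\liminf_{n\to\infty}\|u^n\|^{1/n}\le\limsup_{n\to\infty}\|u^n\|^{1/n}\le1-h^{d-2}/C .$$

*(b) With the damped splitting, $\limsup_{n\to\infty}\|u^n\|^{1/n}\le1-1/C$ for every $u^0\in K$.*

*(c) Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)=1$. Let $u^0$ interpolate $s^2\chi((\cdot-x_0)/s)$, where*

$$C_*h\le s\le h^{(d-2)/(d+2)}/C_*$$

*and $C_*$ is large enough. Then the standard splitting gives*

$$u^n(x_0)\ge s^2/C,\qquad\|u^n\|\ge s^{(d+2)/2}/C\qquad\text{for }n\le s^{2-d}/C .$$

*Here $C_*$ and $C$ may depend on $\chi$.*

*Proof of Corollary 1.* Every interior node other than $x_0$ has a neighbour in a coordinate direction with a smaller gap, and $r(x_0)\ge1/4$. So (a) follows from Theorem 4.1 with $X=\{x_0\}$ and from Theorem 3.1(a). For (b), Theorem 3.2 gives convergence from every $u^0$, and then Theorem 3.1(b) applies with $\mathcal H\le C$.

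For (c), let $Q=[1/4,3/4]^d$. At the nodes of $Q$, the difference $\psi(y)-\psi(x_0)$ is comparable with $|y-x_0|^2$. Put

$$\mu_n=\min_Q(\psi+u^n)-\psi(x_0).$$

Then $\mu_0\ge s^2/C$.

We have $\|u^n\|\le\|u^0\|\le Cs^{(d+2)/2}$, and hence $\|u^n\|_\infty\le Ch^{1-d/2}s^{(d+2)/2}$. For large $C_*$, this is so small that the minimum defining $\mu_n$ is attained within distance $1/8$ of $x_0$, for every $n$. A large $C_*$ also forces $J\ge5$.

With $g=\psi+u^n$, (16) and (18) give

$$\psi+u^{n+1}\ge g^5+\sum_{j\le5}w_j .$$

Since $3h_5<1/8$, (20) shows that $g^5\ge\min_Qg$ within distance $1/8$ of $x_0$. Therefore $\mu_{n+1}\ge\mu_n-CW_n$. By (10),

$$\mu_n\ge\mu_0-Cn^{1/2}s^{(d+2)/2}\ge\mu_0/2\qquad\text{for }n\le s^{2-d}/C .$$

At the nodes of $Q$ we have $u^n(y)\ge\mu_n-C|y-x_0|^2$. Since $s\ge C_*h$, it follows that $u^n\ge s^2/C$ on a ball of radius $s/C$ about $x_0$. The embedding of $H_0^1$ in $L^{2d/(d-2)}$ gives the bound on $\|u^n\|$. ∎

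We close with some comments on these results. Point evaluation is unbounded on $H_0^1$, so the cone in Corollary 1(a) contains the interpolants of a fixed smooth function for all small $h$. Moving the obstacle away does not help. The iteration for (28) is positively homogeneous in $(u^0,\varphi)$, so (a) holds for any $u^0$ in that cone once $\varphi$ is multiplied by a large enough constant.

Part (c) concerns errors of practical size. For $d=3$, take $s$ to be a suitable multiple of $h^{2/5}$. The initial error then interpolates a function with uniformly bounded second derivatives. Nevertheless, $\|u^n\|$ stays above $h$, the usual order of the discretization error, for at least $h^{-2/5}/C$ cycles. We have not proved a matching upper bound in this range.

Theorem 2.1 with a single level gives the factor $1-h^2/C$ for the projected Gauss–Seidel method alone. For $d\ge5$ and small $h$, the standard V-cycle for (28) is therefore asymptotically slower than its own smoother, for the initial guesses in (a).

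Finally, for $d\ge3$ the convergence condition of [2] has the form $c_T^2Jh^{2-d}\le\varepsilon$. Theorem 3.2 replaces it by $c_T^2Jh^{-2(d-2)/d}\le\varepsilon$, which admits asymptotically $d/2$ times as many levels as $c_T\to0$. For local convergence without contact, the damped method needs only $c_T^2J\le\varepsilon$. We do not claim that these smallness conditions are necessary.
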